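# Convergence of a derivative-free Broyden method for box-constrained nonsmooth systems with a semiconcave merit function

Claude

*Autonomous unpublished manuscript*

**Keywords:** Underdetermined nonlinear systems; Bound constraints; Nonsmooth equations; Broyden update; Nonmonotone line search; Global convergence

**Abstract.** The derivative-free Broyden method of Echebest, Schuverdt and Vignau is analyzed without differentiability. The system, posed on a bounded box, is assumed to be Lipschitz with a semiconcave least squares merit function. Suppose that the residual threshold of the method is increased finitely many times and that its finite-difference restarts are suitably implemented. Then the residuals tend to zero, unless the Broyden matrices tend to infinity in norm and the iterates fail to converge. A quadratic equation shows that this exception occurs. Rescaling the bound on the directions removes it, so that no Dennis–Moré type hypothesis is needed. With this rescaling, a linear modulus of semiconcavity and geometrically decaying line search tolerances, the iterates converge R-linearly to a solution.

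## 1. Introduction

Let $\Omega=\{x\in\mathbb R^n: l\le x\le u\}$, with $-\infty<l_i<u_i<\infty$, and let $F:\Omega\to\mathbb R^m$. This paper deals with solving

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

from values of $F$ alone. The typical case is $m<n$, but no relation between $m$ and $n$ will be needed. Such systems arise when an optimization method has to restore feasibility. An inequality $a(x)\le0$ then enters as the component $\max\{0,a(x)\}$, and a complementarity condition enters through the Fischer–Burmeister or the minimum function. The resulting $F$ is in general not differentiable.

For square systems with a Lipschitz nonsingular Jacobian, Broyden-like methods were globalized by Griewank [8] and by Li and Fukushima [13]. Smooth constrained systems are treated in [7,17,20], where the sufficient conditions for $F(x_k)\to0$ relate the matrices or the steps to the true Jacobian. The explicit rates in [15,16] are local and concern smooth systems. For nonsmooth systems there are local results [1,9,11], and there is a global method based on a smoothing of $F$ [14].

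Our starting point is the method BCDF-QNB of Echebest, Schuverdt and Vignau [5], which builds on Martínez [18]. It combines Broyden matrices $B_k$, a line search with memory $M$, and a threshold $\bar\theta<1$ that is increased when the linear model repeatedly fails to give a direction $d_k$. Theorem 1 of [5] assumes that $F$ is continuously differentiable, that $\bar\theta$ is increased finitely many times, and that

$$\lim_{k\to\infty}\langle (B_k-J(x_k))d_k,F(x_k)\rangle=0, \tag{2}$$

where $J$ is the Jacobian. It concludes that the limit points of a certain subsequence solve (1). Theorem 3 of [5] obtains one such limit point without (2) when $M=1$ and $J$ is Lipschitz. Neither theorem covers the restoration phase with inequalities proposed in Section 4.4 of that paper.

We replace differentiability by the assumption that $F$ is Lipschitz and $f=\frac12\|F\|^2$ is semiconcave. When $\bar\theta$ is increased finitely many times and the restarts satisfy Assumption B below, we prove the following.

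- For the method of [5], with any $M$, we have $F(x_k)\to0$ unless both $\|B_k\|_F\to\infty$ and $\{x_k\}$ fails to converge (Theorem 1). This theorem also contains Theorem 1 of [5] on bounded boxes.
- If the bound on $\|d_k\|$ is rescaled, then $F(x_k)\to0$ with no hypothesis on the matrices. For a linear modulus and geometric line search tolerances, $\{x_k\}$ converges R-linearly to a solution (Theorem 2).

Corollary 1 replaces the hypothesis on $\bar\theta$ by conditions on the problem. Theorem 4 shows that (2) cannot simply be deleted from Theorem 1 of [5], even for one quadratic equation and $M=2$.

To our knowledge, global and linear convergence were not known for the plain Broyden update on this class of systems, without smoothing or access to smooth pieces. One-sided smoothness of the merit function has been used by methods that compute derivatives or subgradients [6,12]. Here there may be no Jacobian for $B_k$ to approximate. We follow the single vector $B_k^TF(x_k)$ instead, and show that while the iterates stall it moves towards a suitable sum of supergradients of $f$.

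Section 2 describes the class of systems and the line search. Section 3 contains the method and the convergence results. Section 4 gives two counterexamples, and Section 5 concludes.

**Notation**

- $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. $\Pi$ is the projection onto $\Omega$.
- A coordinate direction is a nonzero multiple of a canonical basis vector $e_i$.
- $F_k=F(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=F_{k+1}-F_k$, and $v_k=d_k/\|d_k\|$ when $d_k\ne0$.
- A modulus is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. It is linear if $\omega(t)=\sigma t$.

## 2. The nonmonotone line search for semiconcave merit functions

The following hypothesis is in force in Sections 2 and 3.

**Assumption A.** There are $L>0$, a map $g:\Omega\to\mathbb R^n$ and a modulus $\omega$ such that, for all $x,y\in\Omega$,

$$\|F(y)-F(x)\|\le L\|y-x\|,\qquad \|g(x)\|\le L\|F(x)\|, \tag{3}$$

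$$f(y)-f(x)-\langle g(x),y-x\rangle\le\|y-x\|\,\omega(\|y-x\|). \tag{4}$$

The algorithm never uses $g$, $L$ or $\omega$. We speak of the *smooth case* when $f$ is continuously differentiable, $g=\nabla f$, and $\omega$ is a modulus of continuity of $\nabla f$. Then (4) holds with an absolute value on the left, although $F$ may still be nondifferentiable.

Assumption A can be checked component by component. Let $a,b$ be continuously differentiable functions. Components of the forms

$$a,\qquad \max\{0,a\},\qquad \sqrt{a^2+b^2}-a-b$$

have continuously differentiable squares, so they belong to the smooth case. A component $\min\{a,b\}$ with $a,b\ge0$ on $\Omega$ is also allowed: its square is $\min\{a^2,b^2\}$, and (4) holds with the gradient of a piece that is active at $x$ (compare [6]). In all four cases the modulus can be taken linear if $\nabla a$ and $\nabla b$ are Lipschitz.

Let $x$ and $y=x+tv$ be in $\Omega$, with $t>0$ and $\|v\|=1$. Applying (4) at both points gives

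$$\langle g(y),v\rangle-\omega(t)\le\frac{f(y)-f(x)}t\le\langle g(x),v\rangle+\omega(t). \tag{5}$$

We shall also use the identity

$$f(y)-f(x)=\langle F(x),F(y)-F(x)\rangle+\tfrac12\|F(y)-F(x)\|^2. \tag{6}$$

The line search is that of [5]. Its parameters are an integer $M\ge1$, numbers $\gamma\in(0,1)$ and $0<\tau_{min}<\tau_{max}<1$, and tolerances $\eta_k>0$ with $\eta=\sum_k\eta_k<\infty$.

**Algorithm 1.** Line search

> **Step 1.** Set $\bar f_k=\max\{f(x_j):\max\{0,k-M+1\}\le j\le k\}$ and $\alpha=1$.
>
> **Step 2.** While $f(x_k+\alpha d_k)>\bar f_k+\eta_k-\gamma\alpha^2\|d_k\|^2$, replace $\alpha$ by a number in $[\tau_{min}\alpha,\tau_{max}\alpha]$.
>
> **Step 3.** Set $x_{k+1}=x_k+\alpha d_k$.

The loop ends because $f$ is continuous and $\eta_k>0$. A rejected trial step of length $t=\alpha\|d_k\|$ satisfies

$$f(x_k+tv_k)>f(x_k)-\gamma t^2. \tag{7}$$

In the rest of this section, $\{x_k\}\subset\Omega$ is an infinite sequence with $F_k\neq0$ in which each step is zero or comes from Algorithm 1. In both cases

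$$f(x_{k+1})\le\bar f_k+\eta_k-\gamma\|s_k\|^2,\qquad \bar f_{k+1}\le\bar f_k+\eta_k. \tag{8}$$

In particular, the iterates lie in $\Gamma=\{x\in\Omega:f(x)\le f(x_0)+\eta\}$. The next result is a scale-free form of the backward induction of Grippo, Lampariello and Lucidi [10].

**Proposition 1.** *Let $P\ge M$ be an integer and let $\rho>0$. There is $\varepsilon\in(0,1)$, depending only on $P,\rho,L,\gamma$, such that each $k$ satisfies*

$$\bar f_{k+P}\le\max\Big\{(1-\varepsilon)\bar f_k,\ \frac2\varepsilon\sum_{j=k}^{k+P-1}\eta_j\Big\} \tag{9}$$

*or*

$$f(x_k)\ge(1-\rho)\bar f_k\quad\text{and}\quad\sum_{j=k}^{k+P-M}\|s_j\|\le\rho\sqrt{\bar f_k}. \tag{10}$$

**Proof.** Let $H=\sum_{j=k}^{k+P-1}\eta_j$. If $H>\varepsilon\bar f_k$, then $\bar f_{k+P}\le\bar f_k+H\le2H/\varepsilon$. So if (9) fails, we have $H\le\varepsilon\bar f_k$ and $\bar f_{k+P}>(1-\varepsilon)\bar f_k$.

Put $\xi_j=1+\varepsilon-f(x_j)/\bar f_k$. By (8),

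$$\gamma\|s_j\|^2\le\xi_{j+1}\bar f_k\qquad(k\le j<k+P),$$

and $\|F_j\|\le2\sqrt{\bar f_k}$ for $k\le j\le k+P$. Hence $|f(x_{j+1})-f(x_j)|\le2L\sqrt{\bar f_k}\,\|s_j\|$, which gives

$$\xi_j\le\Psi(\xi_{j+1}),\qquad \Psi(\xi)=\xi+2L\sqrt{\xi/\gamma}.$$

Some index $i$ with $k+P-M<i\le k+P$ has $\xi_i<2\varepsilon$. Therefore $\xi_k,\dots,\xi_{k+P-M+1}$ are at most the $P$-fold iterate of $\Psi$ at $2\varepsilon$. This number tends to zero with $\varepsilon$, so (10) holds when $\varepsilon$ is small. □

**Proposition 2.** *The sequence $\{f(x_k)\}$ converges, and $s_k\to0$.*

**Proof.** By (8), $\bar f_k+\sum_{j\ge k}\eta_j$ is nonincreasing, so $\bar f_k$ has a limit $f_*$. If $f_*=0$, both claims follow from (8). If $f_*>0$, take $P=M$ and any $\rho>0$. Then (9) fails for all large $k$, so (10) holds for all large $k$. Since $\rho$ is arbitrary, the claims follow. □

## 3. The box-constrained quasi-Newton method without differentiability

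After a nonzero step the matrix is updated by Broyden's formula,

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{\|s_k\|^2}. \tag{11}$$

At a *restart* it is recomputed by finite differences:

$$B_ke_i=\frac{F(x_k+t_ie_i)-F_k}{t_i},\qquad |t_i|=h_k,\quad x_k+t_ie_i\in\Omega, \tag{12}$$

where $0<h_k\le\frac12\min_i(u_i-l_i)$.

**Algorithm 2.** BCDF-QNB with radii $0<\Delta_k\le\Delta$

> Take $x_0\in\Omega$, $0\le\theta_0<\bar\theta<1$ and an integer $imax\ge1$. Set $ind=0$. For $k=0,1,\dots$:
>
> **Step 1.** If $F_k=0$, stop.
>
> **Step 2.** If $k=0$ or $ind=imax$, restart. Otherwise obtain $B_k$ from (11) if $s_{k-1}\neq0$, and set $B_k=B_{k-1}$ if $s_{k-1}=0$.
>
> **Step 3.** Look for $d$ such that
> $$x_k+d\in\Omega,\qquad\|d\|\le\Delta_k,\qquad\|F_k+B_kd\|\le\theta_k\|F_k\|. \tag{13}$$
>
> **Step 4.** If one is found, the iteration is *successful*. Set $d_k=d$, $\theta_{k+1}=\theta_k$ and $ind=0$, and compute $x_{k+1}$ by Algorithm 1.
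>
> **Step 5.** Otherwise set $d_k=0$, $x_{k+1}=x_k$ and $\theta_{k+1}=(\theta_k+\bar\theta)/2$. If $ind=imax$, replace $\bar\theta$ by $(\bar\theta+1)/2$ and set $ind=0$. If not, increase $ind$ by one.

The method of [5], with stopping tolerance zero, is the case $\Delta_k=\Delta$ in which Step 3 first tries to solve $B_kd=-F_k$ exactly.

We always have $\theta_k\le\theta_{k+1}<\bar\theta$. An unsuccessful restart with $k\ge1$ increases $\bar\theta$, and so does any string of $imax+1$ unsuccessful iterations.

At a successful iteration, (13) gives

$$\langle F_k,B_kd_k\rangle\le-(1-\theta_k)\|F_k\|^2,\qquad\|B_kd_k\|\ge(1-\theta_k)\|F_k\|. \tag{14}$$

The next matrix is then given by (11), which changes $B_k$ only along $v_k$. As in [4], it follows that

$$\|B_{k+1}\|_F^2\le\|B_k\|_F^2-\|B_kv_k\|^2+L^2. \tag{15}$$

At a restart, $\|B_k\|_F\le\sqrt nL$.

**Assumption B.** Along the restarts, $h_k/\|F_k\|\to0$. Outside the smooth case, $d_k$ is a coordinate direction at all but finitely many successful restarts.

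This assumption concerns only the implementation. It is void when there are finitely many restarts, and in the smooth case it only asks for small difference steps.

**Lemma 1.** *Let $k$ be a successful restart. Suppose that we are in the smooth case or that $d_k$ is a coordinate direction. Then there is $z\in\Omega$ with $\|z-x_k\|\le h_k$ and*

$$\langle g(z),v_k\rangle\le\langle F_k,B_kv_k\rangle+\sqrt n\,\big(\omega(h_k)+L^2h_k\big).$$

**Proof.** By (6), $\langle F_k,B_ke_i\rangle$ differs from $(f(x_k+t_ie_i)-f(x_k))/t_i$ by at most $L^2h_k$. In the smooth case this gives

$$|\langle F_k,B_ke_i\rangle-\langle g(x_k),e_i\rangle|\le\omega(h_k)+L^2h_k\qquad(1\le i\le n), \tag{16}$$

and we take $z=x_k$. If $v_k=\pm e_i$, let $z$ be the endpoint of the segment $[x_k,x_k+t_ie_i]$ towards which $v_k$ points, and use the left inequality in (5). □

The second lemma uses Auerbach's maximal volume construction, known in [3] as a barycentric spanner.

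**Lemma 2.** *Let $\mathcal G\subset\mathbb R^n$ be a finite set of vectors of norm at most $G$. There is $p$ with $\|p\|\le nG$ and the following property. If $\delta\ge0$ and $\langle g,v\rangle\ge-\delta$ for all $g\in\mathcal G$, then $\langle g,v\rangle\le\langle p,v\rangle+2n\delta$ for all $g\in\mathcal G$.*

**Proof.** If $\mathcal G\subset\{0\}$, take $p=0$. Otherwise choose in $\mathcal G$ a basis $\{g^i\}$ of its span with maximal volume, and let $p=\sum_i g^i$. By Cramer's rule, each $g\in\mathcal G$ has coefficients in $[-1,1]$ in this basis. Hence

$$\langle g,v\rangle\le\sum_i|\langle g^i,v\rangle|\le\sum_i\big(\langle g^i,v\rangle+2\delta\big)\le\langle p,v\rangle+2n\delta.\qquad\square$$

The main estimate bounds the time that the iterates can spend near a point that is not a solution. Its radius does not depend on the current matrix.

**Proposition 3.** *Let $\theta\in(0,1)$, $\kappa>0$ and a modulus $\tilde\omega$ be given. There are $r,C>0$, depending only on these data and on $n,L,\gamma,\tau_{min},imax$, with the following property. Let $k\ge1$ and $\phi=\|F_k\|$, and assume that $\omega(\phi t)\le\phi\,\tilde\omega(t)$ for all $t\ge0$. Suppose that, for $k\le j<k+N$:*

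1. *$\theta_j\le\theta$, $\|d_j\|\le\kappa\|F_j\|$, and iteration $j$ does not increase $\bar\theta$;*
2. *if $j$ is a restart, then $h_j\le r\|F_j\|$ and Lemma 1 applies to it;*
3. *$\|x_{j+1}-x_k\|\le r\phi$.*

*Then $N\le C(1+\|B_k\|_F^2)$.*

**Proof.** Replace $F(x)$ by $F(\phi x)/\phi$, $g(x)$ by $g(\phi x)/\phi$ and $\eta_j$ by $\eta_j/\phi^2$, and divide all points and lengths by $\phi$. The matrices, $L$ and $\gamma$ do not change. Thus we may assume $\phi=1$ and $\omega=\tilde\omega$.

Take $r\le1/(2L)$, so that $\frac12\le\|F_j\|\le\frac32$ for $k\le j\le k+N$. Put

$$c=\frac{1-\theta}{2\kappa},\qquad D=(2n+1)L,\qquad \Lambda^2=L^2\max\Big\{n,\ \frac{4D^2}{c^2}+2\Big\}.$$

Call a successful iteration $j\in[k,k+N)$ *regular* if $\|B_jv_j\|\le\Lambda$. By (14), a regular iteration satisfies

$$\langle F_j,B_jv_j\rangle\le-c,\qquad\|d_j\|\ge\frac{1-\theta}{2\Lambda}. \tag{17}$$

Let $Z=\{z\in\Omega:\|z-x_k\|\le3r\}$. Below, $O(\cdot)$ and $o(1)$ refer to $r\to0$ and depend only on the data listed in the statement.

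*(a) Regular directions are almost non-descent for all nearby supergradients.* Let $j$ be regular. For small $r$ we have $\|s_j\|\le2r<\tau_{min}\sqrt r$ and $\sqrt r<\|d_j\|$. The first trial length $t\le\sqrt r$ in Algorithm 1 exceeds $\tau_{min}\sqrt r$, so it was rejected. For $z\in Z$, (7) and (4) give

$$f(x_j)-\gamma t^2<f(z)+\langle g(z),x_j-z\rangle+t\langle g(z),v_j\rangle+(t+4r)\,\omega(t+4r).$$

By (3), $f(z)+\langle g(z),x_j-z\rangle=f(x_j)+O(r)$. Dividing by $t$, we obtain

$$\langle g(z),v_j\rangle\ge-o(1)\qquad\text{for all }z\in Z\text{ and all regular }j. \tag{18}$$

*(b) There is no restart in $[k,k+N)$.* A restart would be successful by hypothesis 1, and regular because $\Lambda\ge\sqrt nL$. Lemma 1 and (17) would give $z\in Z$ with $\langle g(z),v_j\rangle\le-c+o(1)$. For small $r$ this contradicts (18).

*(c) A potential function.* Apply Lemma 2 to $\{g(x_j):k\le j\le k+N\}$. It gives a vector $p$ with $\|p\|\le2nL$. Put $b_j=B_j^TF_k$ and, for successful $j$,

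$$a_j=\frac{\langle F_k,y_j\rangle}{\|s_j\|},\qquad\beta_j=\langle b_j,v_j\rangle,\qquad\pi_j=\langle p,v_j\rangle.$$

Formula (11) yields $b_{j+1}=b_j+(a_j-\beta_j)v_j$. Therefore

$$
\begin{aligned}
\|b_j-p\|^2-\|b_{j+1}-p\|^2&=(\beta_j-\pi_j)^2-(a_j-\pi_j)^2\\
&=(a_j-\beta_j)(2\pi_j-a_j-\beta_j).
\end{aligned}\tag{19}
$$

Since $|a_j-\pi_j|\le D$, this quantity is always at least $-D^2$.

Now let $j$ be regular. By (17), $\beta_j\le-c+L\Lambda r$. By (6), $a_j$ differs from $(f(x_{j+1})-f(x_j))/\|s_j\|$ by $O(r)$. Hence (5), (18) and Lemma 2 give

$$-o(1)\le a_j\le\langle g(x_j),v_j\rangle+o(1)\le\pi_j+o(1).$$

Both factors in the last line of (19) are then at least $c-o(1)$. We fix $r$ so small that the preceding steps apply and the product is at least $c^2/2$.

*(d) Counting.* Let $T$ be the number of successful iterations in $[k,k+N)$, and let $T'$ be the number of these that are not regular. By (b), the matrix does not change between one update and the next successful iteration. Summing (15) and (19) therefore gives

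$$T'\Lambda^2\le\|B_k\|_F^2+TL^2,\qquad \frac{c^2}2\,T-\Big(\frac{c^2}2+D^2\Big)T'\le\big(\|B_k\|_F+2nL\big)^2.$$

The choice of $\Lambda$ ensures $(c^2/2+D^2)/\Lambda^2\le c^2/(4L^2)$. Consequently

$$T\le\frac4{c^2}\big(\|B_k\|_F+2nL\big)^2+\frac{\|B_k\|_F^2}{L^2}.$$

Finally, $N<(imax+1)(T+1)$ because $\bar\theta$ is not increased. □

**Theorem 1.** *Let Assumption A hold. Suppose that Algorithm 2 generates an infinite sequence and increases $\bar\theta$ finitely many times, and let $S$ be the set of successful iterations. Then $F(x_k)\to0$, and hence every limit point of $\{x_k\}$ solves (1), in each of the following cases:*

*(a) $\limsup_{k\in S}\langle B_k^TF_k-g(x_k),d_k\rangle\ge0$;*

*(b) Assumption B holds and $\{B_k\}$ has a bounded subsequence;*

*(c) Assumption B holds and $\{x_k\}$ converges.*

**Proof.** Let $\theta$ be the final value of $\bar\theta$. The set $S$ is infinite. By Proposition 2, $s_k\to0$ and $\|F_k\|$ has a limit $\phi_*$. Suppose that $\phi_*>0$.

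In case (a), (14) gives $\langle g(x_k),d_k\rangle\le-(1-\theta)\phi_*^2/2$ along an infinite subset of $S$. On this subset $\|d_k\|$ is bounded away from zero, and $\langle g(x_k),v_k\rangle\le-(1-\theta)\phi_*^2/(2\Delta)$. Since $s_k\to0$, the unit step is eventually rejected, and the last rejected length $t$ satisfies $t\le\|s_k\|/\tau_{min}\to0$. Then (5) and (7) give $\langle g(x_k),v_k\rangle\ge-\gamma t-\omega(t)\to0$, a contradiction.

In cases (b) and (c), take $r$ and $C$ from Proposition 3 with

$$\kappa=2\Delta/\phi_*,\qquad\tilde\omega(t)=2\,\omega(2\phi_*t)/\phi_*.$$

For large $k$ we have $\phi_*/2\le\|F_k\|\le2\phi_*$. So the condition on the modulus and hypotheses 1 and 2 hold for all large $k$ and every $N$.

In case (b), fix $N$ larger than $C(1+\|B_k\|_F^2)$ along the bounded subsequence. Hypothesis 3 holds for large $k$ because $s_k\to0$. In case (c), hypothesis 3 holds for large $k$ and every $N$. Both conclusions contradict Proposition 3. □

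**Remark 1.** If $F$ is continuously differentiable, then $g=J^TF$ and (2) implies (a). This recovers Theorem 1 of [5], now for the whole sequence. Conversely, $F_k\to0$ implies (2), because $\|B_kd_k\|\le2\|F_k\|$ and $\|d_k\|\le\Delta$. So, under the other hypotheses, (2) is equivalent to the conclusion. Conditions (b) and (c) ask nothing about the accuracy of the Broyden matrices.

We now enforce (b) without extra function evaluations. Fix $\kappa_0>0$ and use the current value of $\bar\theta$ to define

$$\Delta_k=\min\Big\{\Delta,\ \frac{\kappa_0\|F_k\|}{(1-\bar\theta)\max\{1,\|B_k\|_F\}}\Big\}. \tag{20}$$

This excludes directions that lie almost in the null space of $B_k$. The update and the line search are unchanged.

**Theorem 2.** *Let Assumptions A and B hold. Suppose that Algorithm 2 with the radii (20) generates an infinite sequence and increases $\bar\theta$ finitely many times. Then $\{B_k\}$ is bounded and $F(x_k)\to0$.*

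*If, in addition, $\omega$ is linear and $\eta_k=O(q^k)$ for some $q\in(0,1)$, then $\{x_k\}$ converges R-linearly to a solution of (1).*

**Proof.** Let $\theta$ be the final value of $\bar\theta$, and put $\kappa=\kappa_0/(1-\theta)$ and $\lambda=\min\{1,(1-\theta)/\kappa\}$. At a successful iteration, (14) and (20) give

$$\|d_k\|\le\kappa\|F_k\|,\qquad\|B_kv_k\|\ge\lambda\|B_k\|_F.$$

By (15), $\|B_{k+1}\|_F^2\le(1-\lambda^2)\|B_k\|_F^2+L^2$. Together with the bound at restarts, induction yields

$$\|B_k\|_F\le\beta:=L\max\{\sqrt n,1/\lambda\}\qquad\text{for all }k.$$

Theorem 1(b) now gives $F_k\to0$.

Let $\omega$ be linear. Then $\omega(\phi t)=\phi\,\omega(t)$, so Proposition 3 applies with $\tilde\omega=\omega$ and with the same $r$ and $C$ for every value of $\phi$. Fix an integer $N>C(1+\beta^2)$. Take $\varepsilon$ from Proposition 1 with $P=N+M$ and $\rho=\min\{r,\frac12\}$.

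Hypotheses 1 and 2 of Proposition 3 hold for all large $k$. If (10) held for such a $k$, we would have $\bar f_k\le\|F_k\|^2$ and $\sum_{j=k}^{k+N}\|s_j\|\le r\|F_k\|$. This implies hypothesis 3 and contradicts the choice of $N$. Hence (9) holds for all large $k$.

Choose $q_1\in[q,1)$ with $q_1^P\ge1-\varepsilon$. Induction in (9) gives $\bar f_k=O(q_1^k)$, and so $\|s_k\|\le\kappa\|F_k\|=O(q_1^{k/2})$. Thus $\{x_k\}$ converges R-linearly, and its limit solves (1). □

Theorem 2 does not require $F$ to be differentiable at the limit, or the limit to be an isolated solution.

The radii (20) may cause $\bar\theta$ to be increased more often, so it remains to treat infinitely many increases. For smooth $F$ and a fixed radius this case is studied in [18] and in Theorem 2 of [5]. We use the stationarity measure

$$\chi(x)=\|\Pi(x-g(x))-x\|_\infty\le L\|F(x)\|,$$

and we require a minimal effort at restarts.

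**Assumption C.** A restart is unsuccessful only if no coordinate direction satisfies (13). Outside the smooth case, when both signs of $t_i$ are admissible in (12), the sign is chosen so that the resulting column $w$ gives the smaller value of

$$\min\{\|F_k+tw\|:\ |t|\le\|F_k\|,\ x_k+te_i\in\Omega\}.$$

Assumptions B and C can always be met together. A restart then needs at most $2n$ evaluations for its matrix, and $O(n)$ least squares problems in one variable.

**Theorem 3.** *Let Assumptions A, B and C hold. Suppose that Algorithm 2 with the radii (20) increases $\bar\theta$ at an infinite set $K_*$ of iterations. Then $\lim_{k\in K_*}\chi(x_k)=0$. If $\omega$ is linear, then $\lim_{k\in K_*}\chi(x_k)/\|F_k\|=0$.*

**Proof.** We have $\bar\theta\to1$. The limit $\theta_\infty$ of $\{\theta_k\}$ satisfies $\theta_\infty=(\theta_\infty+1)/2$, so $\theta_k\to1$.

Write $\phi=\|F_k\|$. If either claim fails, there are $\mu\in(0,1]$ and an infinite subset of $K_*$ along which

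$$\chi(x_k)\ge\mu\phi,\qquad(\omega(h_k)+h_k)/\phi\to0.$$

For the first claim, this is because $\phi$ is then bounded above and away from zero. For the second, it follows from the linearity of $\omega$.

Take a large $k$ in this subset. There is $v=\pm e_i$ with $\langle g(x_k),v\rangle\le-\mu\phi$ and $x_k+\mu\phi v\in\Omega$. Put $w=B_kv$ in the smooth case, and $w=(F(x_k+h_kv)-F_k)/h_k$ otherwise. By (16), or by (5) and (6), we have $\langle F_k,w\rangle\le-\mu\phi/2$. Also $\|w\|\le L$. With $\nu=\mu\min\{1,1/(2L^2)\}$,

$$\|F_k+\nu\phi w\|^2\le(1-\nu\mu+\nu^2L^2)\phi^2\le(1-\nu\mu/2)\phi^2.$$

Using the sign rule if necessary, we obtain a coordinate direction $d$ with

$$x_k+d\in\Omega,\qquad\|d\|\le\phi,\qquad\|F_k+B_kd\|\le(1-\nu\mu/4)\phi.$$

Since $\|B_k\|_F\le\sqrt nL$ and $\bar\theta\to1$, we have $\Delta_k\ge\lambda\phi$, where $\lambda=\min\{1,\Delta/\max_\Omega\|F\|\}$. By convexity,

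$$\|F_k+\lambda B_kd\|\le(1-\lambda\nu\mu/4)\phi\le\theta_k\phi.$$

So $\lambda d$ satisfies (13). This contradicts Assumption C, because $k$ is an unsuccessful restart. □

**Corollary 1.** *Let Assumptions A, B and C hold, and suppose that Algorithm 2 with the radii (20) does not stop at a solution.*

*(a) If, for every $\delta>0$, $\chi$ is bounded away from zero on $\{x\in\Gamma:\|F(x)\|\ge\delta\}$, then $F(x_k)\to0$.*

*(b) If $\chi\ge\mu\|F\|$ on $\Gamma$ for some $\mu>0$, $\omega$ is linear and $\eta_k=O(q^k)$ with $q\in(0,1)$, then $\{x_k\}$ converges R-linearly to a solution of (1).*

**Proof.** (a) If $\bar\theta$ is increased finitely many times, use Theorem 2. Otherwise Theorem 3 gives $F_k\to0$ along $K_*$, and Proposition 2 extends this to the whole sequence.

(b) Theorem 3 excludes infinitely many increases, so Theorem 2 applies. □

**Remark 2.** Let $F=(c,\max\{0,\bar c\})$ represent smooth constraints $c=0$, $\bar c\le0$. Suppose that at each $x\in\Gamma$ the linearized constraints have a solution $d$ with $x+d\in\Omega$ and $\|d\|\le K\|F(x)\|$, for a fixed $K$. With $\pi=\Pi(x-g(x))-x$, the projection inequality gives

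$$\|F(x)\|^2\le-\langle g(x),d\rangle\le\langle\pi,d-g(x)\rangle\le\sqrt n\,\chi(x)\,(K+L)\|F(x)\|.$$

So the bound on $\chi$ in Corollary 1(b) holds for such restoration problems.

## 4. Counterexamples

### 4.1. The exception in Theorem 1 occurs

The next example uses the values of $M,\gamma,\tau_{min},\tau_{max},\Delta$ from the experiments in [5]. It exploits the freedom that the method leaves in $\eta_k$, in the backtracking factors and in the solution of the underdetermined linear equation. Non-convergent orbits for other quasi-Newton and Gauss–Newton methods can be found in [19].

**Theorem 4.** *Let $M=2$, $\gamma=10^{-4}$, $\tau_{min}=0.1$, $\tau_{max}=0.5$, $\Delta_k=\Delta=10^{12}$ and $\Omega=[-30,30]^5$. There are a quadratic polynomial $F:\mathbb R^5\to\mathbb R$ with zeros in $\Omega$, summable tolerances $\eta_k>0$, and a run of Algorithm 2 with the following properties. Every $d_k$ solves $B_kd=-F_k$, and $\bar\theta$ is never increased. Yet $F(x_k)\to1$, and no limit point is stationary for $f$ on $\Omega$.*

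**Proof.** *The data.* Identify $\mathbb R^2$ with $\mathbb C$, and write $x=(p,q,t)\in\mathbb C\times\mathbb C\times\mathbb R$ and $\det(p,q)=\operatorname{Im}(\bar pq)$. For a large number $R_0$ and $j\ge0$, put

$$R_j^2=R_0^2+\frac{3j}{25},\qquad\psi_j=\arctan\frac2{5R_j}+\arctan\frac1{5R_{j+1}},\qquad\delta_j=\frac{18\gamma}{25R_j^2}.$$

Let $w_0=1$ and $w_{j+1}=e^{\mathrm i\psi_j}w_j$. For $j\ge1$, put

$$p_j=\Big(-\mathrm i-\tan\frac{\psi_{j-1}}2\Big)w_j,\qquad\ell_j=\tan\frac{\psi_{j-1}}2+\tan\frac{\psi_j}2,\qquad H_j=\Big(-\frac15-\mathrm iR_j\Big)w_j.$$

Then $\det(p_j,w_j)=1$. Comparing moduli and arguments gives $p_{j+1}=(-\mathrm i+\tan(\psi_j/2))w_j$ and the second of the identities

$$p_{j+1}=p_j+\ell_jw_j,\qquad H_{j+1}=\Big(\frac25-\mathrm iR_j\Big)w_j. \tag{21}$$

In this proof, $o(1)$ refers to $R_0\to\infty$ and is uniform in $j$. Both $\psi_j$ and $\ell_j$ equal $(3+o(1))/(5R_j)$, and

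$$\delta_j=(2+o(1))\gamma\ell_j^2,\qquad\delta_{j-1}-\delta_j=\frac{\delta_{j-1}\delta_j}{6\gamma}. \tag{22}$$

Fix $h_0\in(0,1]$ and define

$$F(p,q,t)=1+\det(p,q)+t\big(\langle H_1,q\rangle-\det(p_1,q)\big)+\delta_0t+\frac{t(t-1)}{1+h_0}.$$

It vanishes at $(1,-\mathrm i,0)$. Take $\eta_0=1$ and $\eta_{2j-1}=\eta_{2j}=\delta_j^2$, which is summable.

*The first step.* Start at $x_0=(p_1,0,1)$. Then $F_0=1+\delta_0$, and forward differences give $B_0=(0,H_1,1+\delta_0)$. The direction $d_0=(0,0,-1)$ solves the linear equation, and the unit step is accepted. So $x_1=(p_1,0,0)$ and $B_1=(0,H_1,\delta_0)$.

We show by induction that the run can be continued so that, for all $j\ge1$,

$$
\begin{gathered}
F_{2j-2}=1+\delta_{j-1},\qquad x_{2j-1}=(p_j,0,0),\qquad B_{2j-1}=(G_j,H_j,\delta_0),\\
|G_j|\le R_j/20,\qquad|\langle G_j,w_j\rangle|\le1/20.
\end{gathered}\tag{23}
$$

*Two further steps.* Assume (23), and write $\delta=\delta_j$, $\ell=\ell_j$ and $\beta=\langle G_j,w_j\rangle$. Consider the plane of points $(p_j+\xi_1w_j,\ \xi_2w_j,\ 0)$, with orthonormal coordinates $(\xi_1,\xi_2)$. On this plane $F=1+\xi_2$. The restriction of $B_{2j-1}$ is $(\beta,-\frac15)$, so its error relative to the gradient $(0,1)$ is $(\beta,-\frac65)$. An update along a step $s$ in the plane projects this error onto $s^\perp$ and leaves the components normal to the plane unchanged.

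For $a\in[\frac12,2]$, take the consecutive steps

$$s'=\delta(-a,1),\qquad s''=(\ell+a\delta)(1,-\zeta),\qquad\text{where }\ \zeta=\frac\delta{\ell+a\delta}=o(1).$$

The first raises $F$ to $1+\delta$, and the second ends at $(p_{j+1},0,0)$. The errors after these steps are $-\mu(1,a)$ and $-\nu(\zeta,1)$, where

$$\mu=\frac{\frac65a-\beta}{1+a^2},\qquad\nu=\frac{\mu(a+\zeta)}{1+\zeta^2}.$$

We have $\nu\le0.26+o(1)$ at $a=\frac12$ and $\nu\ge0.94-o(1)$ at $a=2$. Choose $a$ so that $\nu=\frac35$. Then $\mu a=\frac35+o(1)$, so $\frac14\le\mu\le2$.

The restriction of $B_{2j+1}$ is now $(-\frac35\zeta,\frac25)$. By (21), the second block of $B_{2j+1}$ is $H_{j+1}$. For large $R_0$, its first block satisfies

$$|G_{j+1}|^2\le|G_j|^2+\zeta^2\le\frac{R_{j+1}^2}{400},\qquad|\langle G_{j+1},w_{j+1}\rangle|\le\zeta+|G_{j+1}|\psi_j\le\frac3{100}+o(1)\le\frac1{20}.$$

This is (23) for $j+1$.

*The algorithm can take these steps.* With the matrix current at each step,

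$$B_{2j-1}s'=-\delta\big(\tfrac15+a\beta\big),\qquad B_{2j}s''=-(\mu+o(1))\|s''\|,$$

and $\frac1{10}\le\frac15+a\beta\le\frac3{10}$. For either step $s$, put $\alpha=-B_ks/F_k$ and $d=s/\alpha$. Then $B_kd=-F_k$, $\|d\|\le23$ and $0<\alpha\le\frac1{20}$. The iterates have norm at most $2$, so $x_k+d\in\Omega$.

Every number in $(0,\frac12]$ is a product of factors in $[0.1,0.5]$. Backtracking can therefore go from $1$ to $10\alpha$ and then to $\alpha$. It remains to check that $\lambda s$ is rejected for $\lambda\ge10$ and accepted for $\lambda=1$.

For $s'$ we have $\bar f_k=\frac12(1+\delta_{j-1})^2$ and $f(x_k+\lambda s')=\frac12(1+\lambda\delta)^2$. If $\lambda\ge10$, the latter exceeds $\bar f_k$ by at least $8\delta>\eta_k$. If $\lambda=1$, (22) gives

$$\bar f_k-f(x_k+s')\ge\delta_{j-1}-\delta\ge\frac{\delta^2}{6\gamma}\ge5\gamma\delta^2\ge\gamma\|s'\|^2.$$

For $s''$ we have $\bar f_k=\frac12(1+\delta)^2$. By (22),

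$$f(x_k+\lambda s'')-\bar f_k+\gamma\lambda^2\|s''\|^2=\lambda\delta\Big[\lambda\big(\tfrac12+o(1)\big)-1-\delta\Big].$$

This is negative for $\lambda=1$ and exceeds $\eta_k=\delta^2$ for $\lambda\ge10$.

All iterations are thus successful, and $F_k\to1$. Each limit point has the form $(p,0,0)$ with $|p|=1$. Such a point is interior to $\Omega$, and the gradient of $f$ with respect to $q$ has norm one there. □

In this run $\|B_k\|_F\to\infty$, and the iterates turn forever around a circle because $\sum_j\psi_j=\infty$. This is the behavior left open by Theorem 1. The example also shows that Theorem 3 of [5] does not extend to $M=2$.

### 4.2. Lipschitz continuity alone is not enough

Let $F(x)=1+|x|$ on $[-3,3]$, with $\Delta\ge4$ and, if (20) is used, $\kappa_0\ge1$. At each restart take the difference over a short segment that does not cross the origin. Then $B_k=\pm1$, and $d=-F_k/B_k$ satisfies (13), with $x_k+d=\mp1$. Choosing this direction makes every restart successful, so $\bar\theta$ is never increased. Moreover $|B_k|\le1$ for all $k$, and Assumption B holds if $h_k\to0$. But $F\ge1$. Hence (4) cannot be omitted from Theorem 1(b) or Theorem 2.

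## 5. Conclusions

The convergence theorem of [5] extends from continuously differentiable systems to Lipschitz systems with a semiconcave merit function. This class includes the restoration problems with inequalities that motivated the method. The Dennis–Moré type hypothesis cannot simply be deleted. With restarts as in Assumption B, it can be replaced by boundedness of a subsequence of the matrices, and the radii (20) make it unnecessary. With these radii, finitely many increases of $\bar\theta$, a linear modulus and geometric tolerances, the whole sequence converges R-linearly.

The convergence factor given by the proof is pessimistic, and no superlinear rate is claimed. The practical effect of (20) has not been tested.
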